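\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{fact}[equation]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
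\newcommand{\pd}{\delta_{\mathrm{DP}}}
\newcommand{\pr}{\rho_{\mathrm{DP}}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\bs}{\beta^\star}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{The Exact Price of a Large Privacy Budget\\ in the Proportional Dimensionality Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dwork, Tankala, and Zhang computed the errors of output perturbation and objective perturbation when $d/n\to\delta\in(0,\infty)$, and found that neither is always better. We ask how close \emph{any} private algorithm can get to the regularized estimator that these two algorithms perturb. We answer this question, including the leading constant, for every $\delta$ as the privacy budget $\eps$ grows. For robust linear regression with the $L$-Lipschitz Huber loss, the least possible squared distance per coordinate is $(1+o(1))(\tau^\star L)^2/2\eps$, where $\tau^\star$ is one of the unknowns in their fixed-point equations. For logistic regression it is $(1+o(1))(\gamma^\star)^2/2\eps$. The constant is the same under pure, approximate, and zero-concentrated differential privacy, and both perturbation algorithms miss it by explicit factors.

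For Gaussian priors, we deduce the price of privacy in estimation error. If $m$ is the non-private Bayes error, then the best private error is $m+(1+o(1))m^2/2\eps$ for logistic regression, and $m+(1+o(1))\frac{m^2}{\sigma^2+m}\cdot\frac{\log\eps}{\eps}$ for linear regression with noise variance $\sigma^2$.

The optimal algorithm is an exponential mechanism that caps each loss just above the amount the other samples would gain by ignoring it. It satisfies pure differential privacy. The lower bound is a leave-one-out tracing attack.
\end{abstract}

\section{Introduction}

The usual way to publish a regression estimate under differential privacy is to start from a regularized empirical risk minimizer
\begin{equation}\label{eq:b}
b=\argmin_{\beta\in\R^d}F(\beta),\qquad F(\beta)=\sum_{i=1}^n\ell(\ip{x_i}{\beta},y_i)+\frac\lambda2\norm{\beta}^2,
\end{equation}
and to add noise, either to $b$ or to $\nabla F$ \cite{CMS11,KST12}. Dwork, Tankala, and Zhang \cite{DTZ24} studied these two algorithms, output perturbation and objective perturbation, in the \emph{proportional dimensionality regime} $d/n\to\delta$. There all errors are of constant order, and so the constants are the whole question. They expressed the errors through small systems of scalar equations, and observed that which algorithm wins depends on $\delta$. Their analysis does not say what an algorithm of some other kind could achieve.

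To see what is at stake, suppose that the loss is $L$-Lipschitz and that $\norm{x_i}=1$. Call $\frac1d\norm{\hb-b}^2$ the \emph{distortion} of an output $\hb$. Output perturbation satisfies $\pr$-zCDP with distortion $(L/\lambda)^2/2\pr$, because one sample can move $b$ by $L/\lambda$ in the worst case. On typical data, a sample moves $b$ by about $H^{-1}x_i$ times the derivative of its loss, where $H=\nabla^2F(b)$. When $n\gg d$ and the features are isotropic, $H$ is nearly a multiple of the identity, and there is only one sensible substitute for $1/\lambda$. When $n$ is proportional to $d$, the spectrum of $H$ is spread out. The maximum, the root mean square, and the mean of the eigenvalues of $H^{-1}$ are then different numbers. This suggests a question.
\begin{quote}
\emph{Which number plays the role of the sensitivity of $b$, when all private algorithms are allowed?}
\end{quote}
We show that for large privacy budgets the answer is $L$ times the \emph{mean} eigenvalue of $H^{-1}$. This mean already appears in \cite{DTZ24}, as the unknown $\tau^\star$ or $\gamma^\star$ that governs the correlation between the output and the injected noise. It turns out to determine a limit on every private algorithm.

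\subsection{Results Overview}

We say that the \emph{optimal distortion is $(1+o(1))D_\eps$} if the following two statements hold for every $\eta>0$ and every sufficiently large fixed $\eps$, as $n\to\infty$. First, some $\eps$-differentially private algorithm has distortion at most $(1+\eta)D_\eps$ with probability tending to $1$. Second, no $(\eps,\pd)$-differentially private algorithm has distortion at most $(1-\eta)D_\eps$ with limiting probability above $\pd+\eta$. The term $\pd$ cannot be removed, since an algorithm may publish $b$ itself with probability $\pd$.

\subsubsection{Optimal Distortion for Robust Linear Regression and Logistic Regression}

\begin{theorem}[Informal Version of Theorems~\ref{thm:main} and~\ref{thm:models}]\label{thm:inf1}
Fix $\delta,\lambda\in(0,\infty)$ and a subgaussian design. Let $\tau^\star$ and $\gamma^\star$ be given by the systems of equations of \cite{DTZ24} with $\nu=0$. The optimal distortion is
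\[
(1+o(1))\frac{(\tau^\star L)^2}{2\eps}\quad\text{for the Huber loss,}\qquad(1+o(1))\frac{(\gamma^\star)^2}{2\eps}\quad\text{for the logistic loss.}
\]
The same formulas hold under $\pr$-zCDP, with $\pr$ in place of $\eps$.
\end{theorem}

The lower bound applies separately to each ground truth $\bs$, even if the algorithm knows $\bs$. The upper bound holds under pure differential privacy. By contrast, the privacy guarantees of \cite{DTZ24} require unbounded noise if $\eps$ is fixed and $\pd\to0$.

\subsubsection{Comparison with Output and Objective Perturbation}

\begin{proposition}[Informal Version of Proposition~\ref{prop:compare}]
Write $\tau$ for $\tau^\star$ or $\gamma^\star$. As $\pr\to\infty$, the distortion of objective perturbation exceeds the optimum by an explicit factor $\chi>1$. That of output perturbation exceeds it by the factor $1/(\lambda\tau)^2>\chi$. For the Huber loss, $\chi=(1+\tau)/(1+\lambda\tau^2)$.
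\end{proposition}

These factors can be large. If $\delta=1$, $\lambda=1/100$, and a negligible fraction of the residuals exceed $L$, then they are about $5.5$ and $110$. With $\delta=1$ and no truncated residuals, both diverge as $\lambda\to0$.

\subsubsection{The Price of Privacy in Estimation Error}

Distortion measures the distance to $b$, whereas \cite{DTZ24} measure the distance to $\bs$. When $b$ is Bayes-optimal, the distortion is exactly the excess estimation error.

\begin{theorem}[Informal Version of Theorem~\ref{thm:bayes}]
Let $\bs$ and the features be Gaussian, and let $m$ be the limiting non-private Bayes error. The least value of $\frac1d\norm{\hb-\bs}^2$ that a private algorithm can achieve is
\[
m+(1+o(1))\frac{m^2}{2\eps}\quad\text{for logistic regression,}\qquad m+(1+o(1))\frac{m^2}{\sigma^2+m}\cdot\frac{\log\eps}{\eps}\quad\text{for linear regression.}
\]
\end{theorem}

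Thus the price of privacy depends on the dimensionality ratio and the signal strength only through the non-private error.

\begin{remark}[Limitations]
Our results are sharp as $\eps\to\infty$ after $n\to\infty$. They do not give the optimal error at a fixed small $\eps$. Our algorithm is private on all inputs, but its tuning uses the model parameter $\tau$. It samples from densities that are not log-concave, and we make no claim about running time.
\end{remark}

\subsection{Technical Overview}

We begin with a heuristic. Gaussian noise with covariance $\Sigma$ must hide a shift of $LH^{-1}x_i$, which costs a budget of about $\frac{L^2}{2d}\tr(H^{-1}\Sigma^{-1}H^{-1})$. By Cauchy--Schwarz, the product of this budget with the distortion $\frac1d\tr\Sigma$ is at least $L^2\tau^2/2$, where $\tau=\frac1d\tr H^{-1}$. Equality requires $\Sigma\propto H^{-1}$. Output perturbation has $\Sigma\propto I$, and objective perturbation has roughly $\Sigma\propto H^{-2}$. The best shape is their geometric mean.

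The density proportional to $e^{-F/t}$ has approximately this shape, with distortion $t\tau$. If we confine each loss to a window of height $\Gamma$, then sampling from the density is $(\Gamma/t)$-differentially private. The issue is how small $\Gamma$ can be. Once a loss is capped, the sampler may pay $\Gamma$ to ignore that sample, and it then recovers about $\tau\psi_i^2/2$ from the other terms of $F$. Here $\psi_i$ is minus the derivative of the $i$th loss at $b$. We therefore take $\Gamma$ slightly above $\tau L^2/2$, which gives $t\approx\tau L^2/2\eps$ and distortion $\tau^2L^2/2\eps$. A pilot estimate, computed with a vanishing share of the budget, tells us where to put each window.

The main work is to rule out \emph{groups} of samples that are cheaper to ignore together than separately. We do this with a restricted isometry property for $XH^{-1}X^\top$. It has to hold even though $H$ depends on the data, and even after a small fraction of the curvatures in $H$ are changed arbitrarily.

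For the lower bound, let $b^i$ be the estimator fitted without sample $i$. Then $\ip{x_i}{b-b^i}\approx\tau\psi_i$. If $\hb$ has small distortion $v$, then $|\ip{x_i}{\hb-b^i}|\gtrsim\tau L$ for most samples with $|\psi_i|\approx L$. Had the algorithm not seen sample $i$, this event would have probability at most about $e^{-\tau^2L^2/2v}$. Privacy requires that probability to be at least about $e^{-\eps}$.

\subsection{Related Work}

The closest work is \cite{DTZ24}, which gives exact errors for particular algorithms but no lower bounds. Sakata and Tanzawa \cite{ST26} compare the same two perturbations for the LASSO, using an average-case measure of privacy. Bombari, Luo, Seroussi, and Mondelli \cite{BLSM25} prove that the minimax rate of linear regression under zCDP is $\delta+\delta^2/\pr$ up to constant factors, refining \cite{CWZ21}. At fixed $\delta$ and a large budget, the privacy term is smaller than the uncertainty in the constant of the first term. We know of no earlier matching upper and lower constants for private regression in the proportional regime. Budgets with $1\ll\eps\ll d$ still prevent reconstruction of high-entropy samples \cite{CBM26}.

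Our sampler is an exponential mechanism \cite{MT07}. For its use in learning, see \cite{WFS15,GLL22,CCA26}. Yun and Dudeja \cite{YD25} analyze it exactly for high-dimensional PCA on a given data set. Noise with covariance proportional to $(X^\top X)^{-1}$ is used by Brown et al.\ \cite{BHH24}, under a small-leverage condition that requires $n\gg d$. Centering a clipping window at a private pilot estimate goes back at least to \cite{KV18}. The optimal local randomizers of \cite{AFT22} likewise use a bounded likelihood ratio that depends on one projection. Our lower bound is a tracing attack in the tradition of \cite{DSS15,CWZ21}, centered at the leave-one-out fit.

From non-private statistics, we take the leave-one-out method and the interpretation of $\tau$ as a normalized trace \cite{EBB13,SC19}. The convex loss that reproduces the posterior mean in Section~\ref{sec:bayes} is due to \cite{AG16,AKLZ20}.

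\section{Preliminaries}

All limits have $n\to\infty$ and $d/n\to\delta$, with $\eps$ fixed. An event holds \emph{a.a.s.} if its probability tends to $1$. The letter $C$ denotes a positive constant that may depend on the model and on accuracy parameters such as $\eta$, but not on $n$ or $\eps$.

\subsection{Differential Privacy}

As in \cite{DTZ24}, two data sets are adjacent if one is obtained from the other by adding a sample. An algorithm $\mathcal A$ is $(\eps,\pd)$-differentially private (DP) if $\Pr[\mathcal A(\cD)\in Y]\le e^\eps\Pr[\mathcal A(\cD')\in Y]+\pd$ for all adjacent $\cD,\cD'$ and all events $Y$. It is $\eps$-DP if $\pd=0$. It is $\pr$-zCDP if the R\'enyi divergence of each order $\alpha>1$ between these two output laws is at most $\alpha\pr$. Budgets add under adaptive composition. An $\eps$-DP algorithm is $\eps$-zCDP, since its R\'enyi divergences are at most $\eps$. A $\pr$-zCDP algorithm is $(\pr+2\sqrt{\pr\log(1/\pd)},\pd)$-DP for every $\pd>0$ \cite{BS16}.

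\subsection{Regular Problems}

The design $X\in\R^{n\times d}$, with rows $x_i$, is \emph{subgaussian} if its entries are independent, with mean $0$, variance $1/d$, and subgaussian norm at most $C/\sqrt d$. The vector $\bs$ is independent of $X$, and $\norm{\bs}^2\le Cd$ a.a.s. The labels are $y_i=f(\ip{x_i}{\bs},z_i)$, where the $z_i$ are i.i.d., subgaussian, and independent of $(X,\bs)$, and $|f(u,z)|\le C(1+|u|+|z|)$.

The loss $\ell_i=\ell(\cdot,y_i)$ is convex, continuously differentiable, and piecewise twice continuously differentiable. We assume $0\le\ell_i''\le1$ and $0\le\ell(u,y)\le C(1+u^2+y^2)$. With $b$ as in \eqref{eq:b}, put
\[
u_i=\ip{x_i}{b},\qquad\psi_i=-\ell_i'(u_i),\qquad c_i=\ell_i''(u_i),\qquad\osc_i(\omega)=\sup_{|e|\le\omega}|\ell_i''(u_i+e)-c_i|.
\]
Then $\lambda b=X^\top\psi$. Since $\ell_i$ is nonnegative and $\ell_i''\le1$, we also have $\psi_i^2\le2\ell_i(u_i)$.

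\begin{definition}\label{def:regular}
Such a problem is \emph{regular} if the following conditions hold.
\begin{enumerate}[(R1)]
\item For each fixed $\omega>0$, a.a.s.\ $\sum_i\osc_i(\omega)\le C\omega n$, with $C$ independent of $\omega$.
\item The empirical distribution of the $c_i$ converges weakly, in probability, to the law of some $c_0$.
\item The empirical distribution of the $\psi_i$ converges in the same sense to the law of some $\psi_0$, and one of two cases occurs. Either $|\ell'|\le L$ and $\operatorname{ess\,sup}|\psi_0|=L>0$, and we set $L_\eps=L$. Or $\psi_0\sim\cN(0,v_0)$ with $v_0>0$, and we set $L_\eps=\sqrt{2v_0\log\eps}$.
\end{enumerate}
For $s>0$, let $\tau(s)>0$ be the unique root of
\begin{equation}\label{eq:tau}
s\tau+\frac1\delta\,\E\Bigl[\frac{c_0\tau}{1+c_0\tau}\Bigr]=1.
\end{equation}
We write $\tau=\tau(\lambda)$ and $D_\eps=\tau^2L_\eps^2/2\eps$.
\end{definition}

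\subsection{Mathematical Miscellany}

For a subgaussian design, a.a.s.\ $\norm X\le C$ and $\max_{ij}|x_{ij}|\le C\sqrt{\log(n)/d}$. We always work on this event. We use Gaussian concentration and the Hanson--Wright inequality as stated in \cite{Ver18}. We also use two facts about a density $e^{-V}$ with $aI\preceq\nabla^2V\preceq a'I$. It satisfies the Poincar\'e inequality with constant $1/a$ \cite{BL76}, and its covariance is at least $I/a'$, by the Cram\'er--Rao inequality.

For $c'\in[0,1]^n$, let $H_s(c')=sI+X^\top\diag(c')X$. We abbreviate $H(c')=H_\lambda(c')$ and $\tau_n(s)=\frac1d\tr H_s(c)^{-1}$. Differentiating in the weights gives
\begin{equation}\label{eq:lip}
\norm{H_s(c')^{-1}-H_s(c'')^{-1}}\le C\norm{c'-c''}_\infty,\qquad|\tr H_s(c')^{-1}-\tr H_s(c'')^{-1}|\le C\norm{c'-c''}_1.
\end{equation}
Suppose each $c_i'$ is a value or an average of $\ell_i''$ on the segment from $u_i$ to $\ip{x_i}{\beta}$. Then for every $\omega>0$,
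\begin{equation}\label{eq:secant}
\norm{c'-c}_1\le\sum_i\osc_i(\omega)+\norm{X(\beta-b)}^2/\omega^2.
\end{equation}
For $B\subseteq[n]$, we write $X_B$ and $\psi_B$ for the rows indexed by $B$, and $b^B$ for the minimizer \eqref{eq:b} with the samples in $B$ removed. The reduced objective has gradient $X_B^\top\psi_B$ at $b$, so
\begin{equation}\label{eq:loo}
\norm{b-b^B}\le C\norm{\psi_B}.
\end{equation}

\section{Optimal Distortion for Regular Problems}

Let $\clip_\Gamma(z)=\min(\Gamma,\max(0,z))$. Given a \emph{floor} function $a(x,y)$, a \emph{cap} $\Gamma$, a budget $\eps'$, and a set $K$ that is a ball or all of $\R^d$, put $t=\Gamma/\eps'$. The subroutine $\textsc{Sample}(a,\Gamma,\eps',K)$ draws $\beta$ from the density on $K$ proportional to
\[
\exp\Bigl(-\frac1t\Bigl[\frac\lambda2\norm\beta^2+\sum_{i=1}^n\clip_\Gamma\bigl(\ell_i(\ip{x_i}{\beta})-a(x_i,y_i)\bigr)\Bigr]\Bigr).
\]

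\begin{algorithm}[ht]
\caption{Two-Stage Capped Sampling}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} data $(X,y)$, budget $\eps>1$, public parameters $\lambda,\tau,L_\eps>0$ and $\eta\in(0,1)$.
\State Set $\Gamma_1=\eps^{1/20}$ and $\eps_1=\eps^{19/20}$. Draw the pilot $\tb=\textsc{Sample}(-\Gamma_1/4,\Gamma_1,\eps_1,\R^d)$.
\State Set $\mu=\eta L_\eps^2$ and $\Gamma=\frac12(\tau+\eta)(1+\eta)^2L_\eps^2+4\mu$.
\State Set $a(x,y)=\ell(\ip{x}{\tb},y)-2\mu$ and $K=\{\beta:\norm{\beta-\tb}\le\eps^{-2/5}\sqrt d\}$.
\State \Return $\hb=\textsc{Sample}(a,\Gamma,\eps-\eps_1,K)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider a regular problem and $\eta\in(0,1)$. There is an $\eps_0$ such that the following hold for every fixed $\eps\ge\eps_0$.
\begin{enumerate}[(a)]
\item \emph{\textbf{(Privacy)}} Algorithm~\ref{alg} is $\eps$-DP on all data sets.
\item \emph{\textbf{(Utility)}} Its output a.a.s.\ satisfies $\frac1d\norm{\hb-b}^2\le(1+C_0\eta)D_\eps$, where $C_0$ depends only on $\tau$.
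\item \emph{\textbf{(Optimality)}} The output $\hb$ of any $(\eps,\pd)$-DP algorithm, which may depend on $\bs$, satisfies
\[
\limsup_{n\to\infty}\,\Pr\Bigl[\tfrac1d\norm{\hb-b}^2\le(1-\eta)D_\eps\Bigr]\le\pd+\eta.
\]
\end{enumerate}
\end{theorem}

The theorem also settles the zCDP case. For the upper bound, take $\eps=\pr$. For the lower bound, a $\pr$-zCDP algorithm is $((1+o(1))\pr,1/\pr)$-DP as $\pr\to\infty$.

\subsection{Proof of Theorem~\ref{thm:main}}

The proof has three steps. Step 1 describes the non-private fit. Step 2 is a deterministic analysis of \textsc{Sample}, which we apply to both stages of the algorithm. Step 3 is the attack that proves part (c).

\subsubsection{Step 1: Restricted Isometry}

\begin{lemma}\label{lem:tails}
A.a.s., $\sum_{i\in B}\ell_i(u_i)\le C|B|\log(en/|B|)$ for all nonempty $B\subseteq[n]$. Consequently, for all $W\ge0$,
\begin{equation}\label{eq:tails}
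\max_i\psi_i^2\le C\log n,\qquad\sum_i\psi_i^4\le Cn,\qquad\sum_i(\ell_i(u_i)-W)_+\le Cne^{-W/C}.
\end{equation}
If (R3) holds, then for each $\eta\in(0,1)$ and all large $\eps$, a.a.s.
\begin{equation}\label{eq:scale}
\#\{i:|\psi_i|\ge(1-\eta)L_\eps\}\ge n\eps^{-1+\eta},\qquad\sum_i\bigl(\psi_i^2-(1+\eta)^2L_\eps^2\bigr)_+\le n\eps^{-1-\eta}.
\end{equation}
\end{lemma}

\begin{proof}
Comparing the optimality of $b$ with that of $b^B$ gives $\sum_{i\in B}\ell_i(u_i)\le\sum_{i\in B}\ell_i(\ip{x_i}{b^B})$. A.a.s., $\frac\lambda2\norm{b^B}^2\le\sum_j\ell_j(0)\le Cn$ for all $B$ at once. Condition on $\bs$ and on the samples outside $B$, and suppose $\norm{\bs}^2+\norm{b^B}^2\le Cn$. The variables $\ell_i(\ip{x_i}{b^B})$ for $i\in B$ are then independent, with bounded subexponential norms. If $|B|=k$, their sum exceeds a large multiple of $k\log(en/k)$ with probability at most $(en/k)^{-2k}$. There are at most $(en/k)^k$ such sets, and $\sum_{k=1}^n(en/k)^{-k}\to0$. This proves the first claim.

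It follows that the $k$th largest loss is at most $C\log(en/k)$, which gives \eqref{eq:tails}. In the bounded case of (R3), \eqref{eq:scale} is immediate. In the Gaussian case, the two quantities divided by $n$ converge to the corresponding expectations, by (R3) and the fourth moment bound. These expectations are $\eps^{-(1-\eta)^2+o(1)}$ and $\eps^{-(1+\eta)^2+o(1)}$ as $\eps\to\infty$.
\end{proof}

\begin{lemma}\label{lem:rip}
Assume (R1), and fix $s,\eta>0$. There is a $\zeta>0$ such that the following holds a.a.s. For every nonempty $B$ with $|B|\le\zeta n$, and every $c'\in[0,1]^n$ that vanishes on $B$ and satisfies $\norm{c'-c}_1\le\zeta n$,
\[
\norm{X_BH_s(c')^{-1}X_B^\top-\tau_n(s)I}\le\eta.
\]
\end{lemma}

\begin{proof}
Let $c^B_j=\ell_j''(\ip{x_j}{b^B})$ for $j\notin B$, and $c_j^B=0$ for $j\in B$. By \eqref{eq:loo} and Lemma~\ref{lem:tails}, $\norm{X(b-b^B)}^2\le C\zeta^{3/4}n$. Taking $\omega=\zeta^{1/4}$ in \eqref{eq:secant} gives $\norm{c^B-c}_1\le C\zeta^{1/4}n$, and hence $\norm{c'-c^B}_1\le C\zeta^{1/4}n$.

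Put $\varrho=\zeta^{1/8}$. At most $C\varrho n$ coordinates of $c'-c^B$ exceed $\varrho$ in absolute value, and all of them lie outside $B$. Let $\mathcal F_B$ be the family of vectors obtained from $c^B$ by changing at most $C\varrho n$ coordinates outside $B$ to multiples of $\varrho$ in $[0,1]$. Then $c'$ is within $\ell^\infty$ distance $\varrho$ of some $c''\in\mathcal F_B$. The family has size at most $e^{C\varrho\log(1/\varrho)n}$, and it depends only on the samples outside $B$.

Fix $B$ and $c''\in\mathcal F_B$. The matrix $G=H_s(c'')^{-1}$ is independent of $X_B$, and $\norm G\le1/s$. For a unit vector $q\in\R^B$, the coordinates of $X_B^\top q$ are independent and centered, with variance $1/d$ and subgaussian norm at most $C/\sqrt d$. By Hanson--Wright,
\[
\Pr\bigl[\,|q^\top X_BGX_B^\top q-\tfrac1d\tr G|>\eta/4\,\bigr]\le2e^{-n/C},
\]
with $C$ independent of $\zeta$. Take a union bound over $B$, over $c''$, and over a $\frac14$-net of at most $9^{|B|}$ vectors $q$. For small $\zeta$, we find that a.a.s.\ $\norm{X_BGX_B^\top-\frac1d(\tr G)I}\le\eta/2$ for all $B$ and $c''$. By \eqref{eq:lip}, replacing $G$ with $H_s(c')^{-1}$ and $\frac1d\tr G$ with $\tau_n(s)$ costs at most $C\varrho$. This is at most $\eta/2$ for small $\zeta$.
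\end{proof}

\begin{lemma}\label{lem:trace}
Assume (R1) and (R2). For each $s>0$, $\tau_n(s)\to\tau(s)$ in probability.
\end{lemma}

\begin{proof}
Let $q_i=x_i^\top H_s(c')^{-1}x_i$, where $c'$ is $c$ with its $i$th coordinate set to zero. Lemma~\ref{lem:rip} gives $\max_i|q_i-\tau_n(s)|\to0$ in probability. Taking the trace of $H_s(c)^{-1}H_s(c)=I$ and applying Sherman--Morrison,
\[
1=s\tau_n(s)+\frac1d\sum_i\frac{c_iq_i}{1+c_iq_i}.
\]
By (R2), $\tau_n(s)\in[0,1/s]$ therefore solves \eqref{eq:tau} up to an error that tends to $0$ in probability. The left side of \eqref{eq:tau} has derivative at least $s$ in $\tau$, and the claim follows.
\end{proof}

\subsubsection{Step 2: Analysis of the Capped Sampler}

Consider one call to \textsc{Sample}, with temperature $t$. Given two further numbers $T,\mu>0$, define
\[
h_i=\ell_i(u_i)-a(x_i,y_i),\qquad p_i=\Gamma-h_i-\tfrac T2\psi_i^2,\qquad\Xi=\sum_i\bigl[(\mu-h_i)_++(\mu-p_i)_+\bigr].
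\]
Here $h_i$ is the height of the $i$th loss above its floor, and $p_i$ will be a lower bound on the net cost of ignoring sample $i$. The \emph{defect} $\Xi$ measures how far these fall short of the margin $\mu$. Set
\[
\omega=t^{1/4},\qquad\vartheta=\omega+\Xi/tn.
\]

\begin{lemma}\label{lem:sampler}
Fix $\Lambda\ge1$ and $t>0$. A.a.s., the data have the following property, for constants $C,\vartheta_0>0$ that depend on $\Lambda$ but not on $t$. Suppose that $\mu\ge1/\Lambda$, $\Gamma\le\Lambda\mu$, $1/\Lambda\le T\le\Lambda$, and $\vartheta\le\vartheta_0$. Suppose also that one of the following holds:
\begin{enumerate}[(I)]
\item $K=\R^d$ and $T\ge\norm X^2/\lambda$;
\item $K$ lies between the balls about $b$ of radii $\sqrt{2td/\lambda}$ and $t^{1/3}\sqrt d$, and $T\ge\tau+1/\Lambda$.
\end{enumerate}
Then, with probability at least $1-2e^{-\omega n}$, the output $b+w$ of \textsc{Sample} satisfies
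\begin{equation}\label{eq:concl}
\norm w^2\le td\,(\tau+C\sqrt\vartheta),\qquad\sum_i\bigl(|\ip{x_i}{w}|-\omega\bigr)_+^2\le C\vartheta tn.
\end{equation}
\end{lemma}

\begin{proof}
We work on the events of Lemma~\ref{lem:tails}, of (R1) at this $\omega$, and of Lemma~\ref{lem:rip} with $s=\lambda$ and accuracy $1/2\Lambda$. We also assume $|\tau_n(\lambda)-\tau|\le\min(\omega,1/2\Lambda)$. None of these events involves the floor or $K$.

Write $e_i=\ip{x_i}{w}$ and $g_i(e)=\ell_i(u_i+e)-\ell_i(u_i)+\psi_ie$, so that $0\le g_i(e)\le e^2/2$. Since $\lambda b=X^\top\psi$, the density of $w$ on $K-b$ is $e^{-\mathcal E(w)/t}/Z$, where
\[
\mathcal E(w)=\frac\lambda2\norm w^2+\sum_i\Bigl[\psi_ie_i+\clip_\Gamma\bigl(h_i-\psi_ie_i+g_i(e_i)\bigr)-h_i\Bigr].
\]
Let $c_i^-=c_i-\osc_i(\omega)$ if this is at least $\omega$, and let $c_i^-=0$ otherwise. By (R1), $\norm{c^--c}_1\le C\omega n$.

\paragraph{Lower bound on $Z$.} Considering $|e|\le\omega$ and $|e|>\omega$ separately shows that
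\[
g_i(e)\le\tfrac12c_i^-e^2+(\osc_i(\omega)+\omega)e^2+e^4/\omega^2.
\]
Also, $\clip_\Gamma(z)\le z+(-z)_+$, and $(\psi_ie-h_i)_+\le(\mu-h_i)_++\psi_i^4e^4/\mu^3$. Hence $\mathcal E(w)\le\frac12w^\top H(c^-)w+R(w)$, where
\[
R(w)=\Xi+\sum_i\bigl[(\osc_i(\omega)+\omega)e_i^2+e_i^4/\omega^2+\psi_i^4e_i^4/\mu^3\bigr]\ge0.
\]
Under $\cN(0,tH(c^-)^{-1})$, each $e_i$ has variance at most $Ct$. By (R1) and \eqref{eq:tails}, $\E R\le C\vartheta tn$. This Gaussian gives $K-b$ mass at least $\frac12$, by Markov's inequality. Apply Jensen's inequality to the Gaussian conditioned on $K-b$. For large $n$, we obtain
\begin{equation}\label{eq:Z}
Z\ge Z_0e^{-C\vartheta n},\qquad Z_0=(2\pi t)^{d/2}\det H(c^-)^{-1/2}.
\end{equation}

\paragraph{Lower bound on $\mathcal E$.} For $w\in K-b$, define the sets of ignored and displaced samples
\[
B=\{i:h_i-\psi_ie_i+g_i(e_i)>\Gamma\},\qquad A=\{i\notin B:|e_i|>\omega,\ c_i^->0\}.
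\]
Let $c'$ be $c^-$ with the coordinates in $A\cup B$ set to zero, and put $H'=H(c')$. We claim that
\begin{equation}\label{eq:adm}
\norm{X_BH'^{-1}X_B^\top}\le T.
\end{equation}
This is clear in case (I). In case (II), $\norm{Xw}^2\le Ct^{2/3}n$, so $|A|\le Ct^{1/6}n$. For $i\in B$, the bound $-\psi_ie_i\le T\psi_i^2/2+e_i^2/2T$ gives $p_i\le Ce_i^2$. Thus $\mu|B|\le\Xi+C\norm{Xw}^2\le Ct^{2/3}n$. For small $\vartheta_0$, both $|B|$ and $\norm{c'-c}_1$ are at most $\zeta n$, and Lemma~\ref{lem:rip} gives \eqref{eq:adm}.

The $i$th bracket in $\mathcal E$ equals $\psi_ie_i+p_i+T\psi_i^2/2$ when $i\in B$. Otherwise it is at least $g_i(e_i)$. This in turn is at least $\omega^3/2$ when $i\in A$, and at least $c_i^-e_i^2/2$ when $i\notin A$. Put $\Delta=H'^{-1}X_B^\top\psi_B$. Completing the square and using \eqref{eq:adm},
\[
\mathcal E(w)\ge\tfrac12(w+\Delta)^\top H'(w+\Delta)+\pi(A,B)-\Xi,\qquad\pi(A,B)=\tfrac12\omega^3|A|+\mu|B|.
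\]
By the matrix determinant lemma, $\det H(c^-)/\det H'\le C^{|A|+|B|}$. Combining these bounds with \eqref{eq:Z}, the density of $w$ is at most
\begin{equation}\label{eq:mix}
e^{C_1\vartheta n}\sum_{A,B}C^{|A|+|B|}e^{-\pi(A,B)/t}\,\varphi_{A,B}(w).
\end{equation}
The sum runs over disjoint pairs $A,B$, and $\varphi_{A,B}$ is the density of $\cN(-\Delta,tH'^{-1})$. Since $\omega^3/t=1/\omega$, we may enlarge $C_1$ so that
\begin{equation}\label{eq:half}
\sum_{A,B}C^{|A|+|B|}e^{-\pi(A,B)/2t}\le\bigl(1+Ce^{-1/4\omega}+Ce^{-\mu/2t}\bigr)^n\le e^{C_1\vartheta n}.
\end{equation}

\paragraph{The mixture components.} Let $C_2=2C_1+1$. Call $(A,B)$ \emph{light} if $\pi(A,B)\le2C_2\vartheta tn$. For a light pair, $\mu|B|\le C\vartheta tn$ and $|A|\le C\vartheta\omega n$. Then \eqref{eq:lip} gives $\tr H'^{-1}\le d(\tau+C\vartheta)$. Moreover, $T\psi_i^2/2=\Gamma-h_i-p_i$, and so
\[
\norm\Delta^2\le C\norm{\psi_B}^2\le C(\Gamma|B|+\Xi)\le C\vartheta tn.
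\]
The functions $w\mapsto\norm w$ and $w\mapsto(\sum_i(|e_i|-\omega)_+^2)^{1/2}$ are $C$-Lipschitz. Under $\cN(0,tH'^{-1})$, their means are at most $\sqrt{td(\tau+C\vartheta)}$ and $C\sqrt{nt^2/\omega^2}\le C\sqrt{\vartheta tn}$, respectively. By Gaussian concentration, for a suitable $C$, \eqref{eq:concl} fails under $\varphi_{A,B}$ with probability at most $2e^{-C_2\vartheta n}$.

If $(A,B)$ is not light, then $e^{-\pi(A,B)/2t}\le e^{-C_2\vartheta n}$. So \eqref{eq:mix} and \eqref{eq:half} bound the total failure probability by $2e^{(2C_1-C_2)\vartheta n}\le2e^{-\omega n}$.
\end{proof}

\subsubsection{Step 3: Tracing Attack}

\begin{proof}(Theorem~\ref{thm:main}(c))
Let $\eta'=\eta/10$, $L=L_\eps$, and $v=(1-\eta)D_\eps$. Write $b^i=b^{\{i\}}$ and $\Delta_i=b-b^i$. By \eqref{eq:loo} and \eqref{eq:tails}, a.a.s.\ $\max_i\norm{\Delta_i}\le C\sqrt{\log n}$. Subtracting the optimality conditions for $b$ and $b^i$ gives $H(c')\Delta_i=\psi_ix_i$. Here $c_i'=0$, and for $j\ne i$, $c_j'$ is the average of $\ell_j''$ between $u_j$ and $\ip{x_j}{b^i}$. By \eqref{eq:secant} and (R1), Lemma~\ref{lem:rip} applies to $c'$. Together with Lemma~\ref{lem:trace}, it shows that a.a.s.
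\begin{equation}\label{eq:self}
|\ip{x_i}{\Delta_i}|\ge(1-\eta')\tau|\psi_i|\qquad\text{for all }i.
\end{equation}

Let $J:\R^d\to\R^d$ truncate each coordinate to $[-d^{1/4},d^{1/4}]$. This truncation is needed only for non-Gaussian designs. Define the test
\[
\mathcal T_i=\bigl\{\beta:\norm{\beta-b^i}^2\le(1+\eta')vd\ \text{ and }\ |\ip{x_i}{J(\beta-b^i)}|\ge(1-3\eta')\tau L\bigr\}.
\]

\paragraph{Sample $i$ absent.} Let $\hb^i$ be the output of the algorithm without sample $i$. The vector $q=J(\hb^i-b^i)$ is independent of $x_i$. For fixed $\theta$, each $\theta q_jx_{ij}$ has subgaussian norm $O(d^{-1/4})$. A Taylor expansion therefore gives $\E[e^{\theta\ip{x_i}{q}}\mid q]\le\exp((1+o(1))\theta^2\norm q^2/2d)$. By the Chernoff bound, for large $n$,
\begin{equation}\label{eq:out}
\Pr[\hb^i\in\mathcal T_i]\le2\exp\Bigl(-\frac{(1-3\eta')^2\tau^2L^2}{2(1+2\eta')v}\Bigr)\le2e^{-(1+\eta/5)\eps}.
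\end{equation}

\paragraph{Sample $i$ present.} Let $w=\hb-b$, and suppose that $\norm w^2\le vd$. For large $n$, the first condition in $\mathcal T_i$ holds for every $i$. The vector $J(w+\Delta_i)-J(w)-\Delta_i$ is dominated coordinatewise by $|\Delta_i|$. It is supported on the at most $4v\sqrt d$ coordinates with $|w_j|>d^{1/4}/2$. Its inner product with $x_i$ is therefore $O(d^{-1/4}\log n)$, and
\[
\ip{x_i}{J(\hb-b^i)}=\ip{x_i}{J(w)}+\ip{x_i}{\Delta_i}+o(1)\qquad\text{uniformly in }i.
\]
Since $\norm{XJ(w)}^2\le Cvd$, at most $Cn/\eps$ indices have $|\ip{x_i}{J(w)}|>\eta'\tau L/2$. Let $S=\{i:|\psi_i|\ge(1-\eta')L\}$. By \eqref{eq:self}, $\hb\in\mathcal T_i$ for all but $Cn/\eps$ indices $i\in S$. By \eqref{eq:scale}, a.a.s.\ $|S|\ge n\eps^{-1+\eta'}$.

\paragraph{Applying privacy.} Condition on $\bs$ and on a data set $\cD$ with the above properties. This fixes $S$ and every $\mathcal T_i$. Then
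\[
\Pr[\norm w^2\le vd\mid\cD]\le C\eps^{-\eta'}+\frac1{|S|}\sum_{i\in S}\Pr[\hb\in\mathcal T_i\mid\cD]\le C\eps^{-\eta'}+\pd+\frac{\eps e^\eps}{n}\sum_{i=1}^n\Pr[\hb^i\in\mathcal T_i\mid\cD].
\]
Taking expectations and using \eqref{eq:out}, the limiting probability is at most $\pd+C\eps^{-\eta'}+2\eps e^{-\eta\eps/5}$. This is at most $\pd+\eta$ for large $\eps$.
\end{proof}

\subsubsection{Putting the Steps Together}

\begin{proof}(Theorem~\ref{thm:main}(a) and (b))
Adding a sample multiplies the unnormalized density in \textsc{Sample} by a function with values in $[e^{-\eps'},1]$. It multiplies the normalizing constant by a number in the same interval. Hence \textsc{Sample} is $\eps'$-DP, and part (a) follows by composition.

\paragraph{The pilot.} The temperature is $t_1=\eps^{-9/10}$. Apply case (I) of Lemma~\ref{lem:sampler} with $\mu=\Gamma_1/4$ and with $T$ a constant that a.a.s.\ exceeds $\norm X^2/\lambda$. We have $h_i\ge\mu$ and $\mu-p_i\le(1+T)\ell_i(u_i)-\Gamma_1/2$. By \eqref{eq:tails}, $\Xi\le Cne^{-\Gamma_1/C}$. So for large $\eps$, $\vartheta\le2\omega_1$, where $\omega_1=t_1^{1/4}$. Writing $\tilde e_i=\ip{x_i}{\tb-b}$, we get a.a.s.
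\begin{equation}\label{eq:pilot}
\norm{\tb-b}\le C\eps^{-9/20}\sqrt d,\qquad\sum_i(|\tilde e_i|-\omega_1)_+^2\le C\eps^{-9/8}n.
\end{equation}

\paragraph{The final sample.} Take $\mu$ and $\Gamma$ as in Algorithm~\ref{alg}, and put $T=\tau+\eta$ and $\bar L=(1+\eta)L_\eps$. The temperature $t=\Gamma/(\eps-\eps_1)$ lies between $1/C\eps$ and $C\log(\eps)/\eps$. By \eqref{eq:pilot}, $K$ satisfies condition (II) for large $\eps$.

It remains to bound the defect. We have $|h_i-2\mu|\le N_i$, where $N_i=|\psi_i||\tilde e_i|+\tilde e_i^2/2$. Since $\Gamma=T\bar L^2/2+4\mu$,
\[
\mu-h_i\le N_i-\mu,\qquad\mu-p_i\le N_i-\mu+\tfrac T2(\psi_i^2-\bar L^2).
\]
Use $|\psi_i||\tilde e_i|\le\theta\psi_i^2/2+\tilde e_i^2/2\theta$ with $\theta=\mu/\bar L^2=\eta/(1+\eta)^2$. This gives $N_i\le\mu/2+C\tilde e_i^2+(\psi_i^2-\bar L^2)_+$. As $\omega_1\to0$, for large $\eps$ we obtain
\[
(N_i-\mu)_+\le C(|\tilde e_i|-\omega_1)_+^2+(\psi_i^2-\bar L^2)_+.
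\]
By \eqref{eq:pilot} and \eqref{eq:scale}, $\Xi\le Cn(\eps^{-9/8}+\eps^{-1-\eta})$. Hence $\vartheta\le t^{1/4}+C\eps^{-1/8}+C\eps^{-\eta}$, which tends to $0$ as $\eps\to\infty$. Lemma~\ref{lem:sampler} now gives, a.a.s.,
\[
\frac1d\norm{\hb-b}^2\le(\tau+C\sqrt\vartheta)\cdot\frac{(\tau+\eta)(1+\eta)^2+8\eta}{2(\eps-\eps_1)}\,L_\eps^2.
\]
For large $\eps$, this is at most $(1+C_0\eta)D_\eps$.
\end{proof}

\section{Robust Linear Regression and Logistic Regression}

We now specialize to the two models of \cite{DTZ24}. In \emph{robust linear regression}, $y_i=\ip{x_i}{\bs}+z_i$ and $\ell'(u,y)=-[y-u]_L$, where $[\cdot]_L$ is truncation to $[-L,L]$ and $\ell(y,y)=0$. We assume that $z_i$ has a bounded density. In \emph{logistic regression}, $y_i\sim\mathrm{Bernoulli}(\rho'(\ip{x_i}{\bs}))$ and $\ell(u,y)=\rho(u)-yu$, where $\rho(u)=\log(1+e^u)$. In that case $L=1$.

We adopt the hypotheses of the utility theorems in \cite[Sections 3 and 4]{DTZ24}. The rows of $X$ lie in a ball of constant radius. The coordinates of $\bs$ converge, in their pseudo-Lipschitz sense, to a variable with second moment $\kappa^2$; i.i.d.\ coordinates with all moments finite suffice. Finally, their system of equations has a positive solution at $\nu=0$. We use only the following consequence of those theorems.\footnote{We use them at $\nu=0$, as is done in \cite[Section 6]{DTZ24}. The logistic limit is quoted in the form derived in their approximate saddle point lemma. The display in their theorem statement omits a factor $1/\gamma^\star$.}

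\begin{fact}[\cite{DTZ24}]\label{fact}
Let $Z_1,Z_2$ be independent standard Gaussians, independent of the noise. The empirical distribution of the $\psi_i$ converges weakly, in probability, to the following $\psi_0$.
\begin{enumerate}[(a)]
\item For robust linear regression, $\psi_0=[r_0]_L$ with $r_0=(\sigma^\star Z_1+z_1)/(1+\tau^\star)$. The solution $(\sigma^\star,\tau^\star)$ satisfies
\[
\lambda\delta\tau^\star=\delta-\frac{\tau^\star}{1+\tau^\star}\Pr[|r_0|<L].
\]
\item For logistic regression, let $y_0\mid Z_1\sim\mathrm{Bernoulli}(\rho'(\kappa Z_1))$ and $U=\prox_{\gamma^\star\rho}((-1)^{y_0}(\alpha^\star\kappa Z_1+\sigma^\star Z_2))$. Then $\psi_0=-(-1)^{y_0}\rho'(U)$. The solution $(\alpha^\star,\sigma^\star,\gamma^\star)$ satisfies
\[
\lambda\delta\gamma^\star=\delta-1+\E\bigl[1/(1+\gamma^\star\rho''(U))\bigr].
\]
\end{enumerate}
\end{fact}

\begin{theorem}\label{thm:models}
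Both problems are regular, with $L_\eps=L$. We have $\tau=\tau^\star$ for robust linear regression and $\tau=\gamma^\star$ for logistic regression. Thus Theorem~\ref{thm:main} holds with $D_\eps=(\tau^\star L)^2/2\eps$ and $D_\eps=(\gamma^\star)^2/2\eps$, respectively.
\end{theorem}

\begin{proof}
Since $\sigma^\star>0$, the variables $r_0$ and $U$ are unbounded above. This gives (R3). For the logistic loss, (R1) holds because $\rho'''$ is bounded. Condition (R2) holds with $c_0=\rho''(U)$, because $c_i=|\psi_i|(1-|\psi_i|)$.

For the Huber loss, let $r_i=y_i-u_i$. Then $\osc_i(\omega)\le\mathbf 1[r_i\in I]$, where $I=\{r:||r|-L|\le\omega\}$. Fix a set $S$ of $k$ indices, and condition on $X$, $\bs$, and the labels outside $S$. The vector $b$ minimizes
\[
\sum_{j\notin S}\ell_j(\ip{x_j}{\beta})+\frac\lambda2\norm\beta^2-\sum_{i\in S}[r_i]_L\ip{x_i}{\beta}.
\]
So $b$, and hence $y_S=r_S+X_Sb$, is a $C$-Lipschitz function of $r_S$. The event $r_S\in I^S$ therefore confines $y_S$ to a set of volume at most $(C\omega)^k$. Because the noise density is bounded, the event has probability at most $(C\omega)^k$. A union bound over $S$, with $k$ a large multiple of $\omega n$, proves (R1).

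The fraction of indices with $c_i=1$ is now within $C\omega$ of the fraction with $|\psi_i|\le L-\omega$, for every $\omega$. This gives (R2) with $c_0=\mathbf 1[|r_0|<L]$. In both models, the equation in Fact~\ref{fact} is a rearrangement of \eqref{eq:tau} at $s=\lambda$.
\end{proof}

We next compare with the algorithms of \cite{DTZ24}. Let $\xi\sim\cN(0,I_d)$. Output perturbation returns $b+\nu\xi$, and objective perturbation returns the minimizer of $F(\beta)+\nu\ip{\xi}{\beta}$. When $\norm{x_i}\le1$, which is the most favorable case for them, their privacy bounds give
\[
\pr=\frac{L^2}{2\lambda^2\nu^2}\qquad\text{and}\qquad\pr=\frac{L^2}{2\nu^2}+O\Bigl(1+\frac1\nu\Bigr),
\]
respectively.

\begin{proposition}\label{prop:compare}
Calibrate both algorithms by these bounds, and let $n\to\infty$ and then $\pr\to\infty$. In both models, the ratio of the distortion to $D_{\pr}$ tends in probability to $1/(\lambda\tau)^2$ for output perturbation. For objective perturbation it tends to
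\[
\chi=\Bigl(1-\frac1\delta\,\E\Bigl[\Bigl(\frac{c_0\tau}{1+c_0\tau}\Bigr)^2\Bigr]\Bigr)^{-1}.
\]
Moreover, $1<\chi<1/(\lambda\tau)^2$. For the Huber loss, $\chi=(1+\tau)/(1+\lambda\tau^2)$.
\end{proposition}

\begin{proof}
The claim for output perturbation is immediate. Let $H=H(c)$. The functions $\tau_n(s)$ are convex, so Lemma~\ref{lem:trace} implies that their derivatives converge. Differentiating \eqref{eq:tau} gives
\[
\tfrac1d\tr H^{-2}\to-\tau'(\lambda)=\chi\tau^2.
\]
The output of objective perturbation satisfies $\hb-b=-\nu H(c')^{-1}\xi$, where $c_i'$ averages $\ell_i''$ between $u_i$ and $\ip{x_i}{\hb}$. Thus $\norm{\hb-b}^2\le C\nu^2n$ a.a.s., and \eqref{eq:secant} with $\omega=\nu^{2/3}$ gives $\norm{c'-c}_1\le C\nu^{2/3}n$. Given the data, $g=XH^{-1}\xi$ is Gaussian with bounded covariance, so a.a.s.\ $\sum_ig_i^4\le Cn$. By the resolvent identity and Cauchy--Schwarz,
\[
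\norm{H(c')^{-1}\xi-H^{-1}\xi}^2\le C\sum_i(c_i'-c_i)^2g_i^2\le C\nu^{1/3}n.
\]
The distortion is therefore a.a.s.\ $\nu^2(\chi\tau^2+O(\nu^{1/6}))$, as claimed.

Since $c_0$ is not identically zero, $\chi>1$ and $\lambda\tau<1$. Since $H^{-2}\preceq H^{-1}/\lambda$, we have $\chi\tau^2\le\tau/\lambda<1/\lambda^2$. For the Huber loss, $c_0\in\{0,1\}$, and \eqref{eq:tau} gives $1/\chi=1-(1-\lambda\tau)\tau/(1+\tau)$. This simplifies to the stated formula.
\end{proof}

\section{The Price of Privacy in Estimation Error}\label{sec:bayes}

In this section, $\bs\sim\cN(0,\kappa^2I_d)$ and $x_i\sim\cN(0,I_d/d)$. Let $\bar b=\E[\bs\mid X,y]$ be the posterior mean, and let $m$ be the limit in probability of $\frac1d\norm{\bar b-\bs}^2$. For linear regression with $\cN(0,\sigma^2)$ noise, the proof below shows that this limit exists. For logistic regression, we assume that it exists. Barbier et al.\ \cite{BKM19} establish this convergence, with a formula for $m$, for all $\delta$ outside a countable set.

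\begin{theorem}\label{thm:bayes}
Let
\[
D_\eps=\frac{m^2}{\sigma^2+m}\cdot\frac{\log\eps}{\eps}\quad\text{for linear regression,}\qquad D_\eps=\frac{m^2}{2\eps}\quad\text{for logistic regression.}
\]
For every $\eta\in(0,1)$ and all sufficiently large fixed $\eps$, the following hold.
\begin{enumerate}[(a)]
\item \emph{\textbf{(Utility)}} Some $\eps$-DP algorithm a.a.s.\ satisfies $\frac1d\norm{\hb-\bs}^2\le m+(1+\eta)D_\eps$.
\item \emph{\textbf{(Optimality)}} Every $(\eps,\pd)$-DP algorithm, given only the data, satisfies
\[
\limsup_{n\to\infty}\,\Pr\Bigl[\tfrac1d\norm{\hb-\bs}^2\le m+(1-\eta)D_\eps\Bigr]\le\pd+\eta.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The posterior is $\kappa^{-2}$-strongly log-concave, so its covariance is at most $\kappa^2I$. Given the data and $\hb$, the cross term $\ip{\hb-\bar b}{\bar b-\bs}$ thus has mean zero and variance at most $\kappa^2\norm{\hb-\bar b}^2$. Hence
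\[
\tfrac1d\norm{\hb-\bs}^2=m+(1+o_P(1))\,\tfrac1d\norm{\hb-\bar b}^2+o_P(1).
\]
By Theorem~\ref{thm:main}, it suffices to find a regular problem with $\norm{b-\bar b}=o_P(\sqrt d)$ and $\tau^2L_\eps^2/2\eps=D_\eps$.

\paragraph{Linear regression.} Take $\ell(u,y)=(y-u)^2/2$ and $\lambda=\sigma^2/\kappa^2$. Then $b=\bar b$ and $c_i=1$, so (R1) and (R2) hold. With $H=H(c)$, the posterior is $\cN(b,\sigma^2H^{-1})$, and Lemma~\ref{lem:trace} gives $m=\sigma^2\tau$.

Given $X$, the residual vector $\psi$ has law $\cN(0,\sigma^2(I-XH^{-1}X^\top))$. This covariance is at most $\sigma^2I$. By the proof of Lemma~\ref{lem:trace}, its diagonal entries converge uniformly to $\sigma^2/(1+\tau)$. The Gaussian Poincar\'e inequality, applied to averages of Lipschitz test functions, gives (R3) with $v_0=\sigma^2/(1+\tau)$. Finally, $\tau^2v_0=m^2/(\sigma^2+m)$.

\paragraph{Logistic regression: the loss.} The Hessian of the negative log-posterior is at most $CI$, so $m>0$. Let $G(\theta)=-\log\E\rho'(\theta+\sqrt mZ)$ with $Z\sim\cN(0,1)$. Let $\E_\theta$ denote expectation under the density proportional to $\rho'(u)e^{-(u-\theta)^2/2m}$. Then
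\begin{equation}\label{eq:G}
-G'(\theta)=\E_\theta\,\rho'(-u)=\frac{\E_\theta u-\theta}{m},\qquad G''(\theta)=\frac1m-\frac{\mathrm{Var}_\theta(u)}{m^2}.
\end{equation}
The potential of this density has second derivative in $[\frac1m,\frac1m+\frac14]$. It follows that $0\le G''\le1/(m+4)$. It also follows that $G'''$, a multiple of the third central moment, is bounded. Moreover, $G'$ increases from $-1$ to $0$, and $G(\theta)\to0$ as $\theta\to\infty$.

Following \cite{AG16,AKLZ20}, define $\phi$ by $\phi(\theta-mG'(\theta))=G(\theta)-mG'(\theta)^2/2$. At the point $\theta-mG'(\theta)$, we have
\[
\phi'=G'(\theta),\qquad\phi''=\frac{G''(\theta)}{1-mG''(\theta)}\in[0,\tfrac14].
\]
So $\phi$ is nonnegative, convex, and $1$-Lipschitz, with bounded third derivative. Put $s_i=2y_i-1$, and take $\ell_i(u)=\phi(s_iu)$ and $\lambda=1/\kappa^2$. Then (R1) holds.

\paragraph{Logistic regression: the cavity computation.} Let $\bar b^i$ be the posterior mean without sample $i$, and let $\theta_i=\ip{x_i}{\bar b^i}$. Raise the $i$th likelihood factor to a power that moves from $0$ to $1$. The derivative of the posterior mean along this path is a covariance, and the Poincar\'e inequality gives $\norm{\bar b-\bar b^i}\le\kappa^2\norm{x_i}$.

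Let $\beta^1,\beta^2$ be independent draws from the posterior without sample $i$. Jointly with the remaining data, each has the same law as $\bs$. Since the posterior covariance is at most $\kappa^2I$, the Gram matrix of $(\beta^1-\bar b^i,\beta^2-\bar b^i,\bar b^i)/\sqrt d$ converges in probability to $\diag(m,m,\kappa^2-m)$. The vector $x_i$ is an independent Gaussian. Its inner products with $\beta^1-\bar b^i$, $\beta^2-\bar b^i$, and $\bar b^i$ therefore converge to independent Gaussians with these variances, and they have bounded moments.

Expanding the square now shows the following, for every continuous $f$ of at most linear growth. The average of $f(\ip{x_i}{\beta^1})$ over $\beta^1$ differs from $\E_Zf(\theta_i+\sqrt mZ)$ by $o(1)$ in $L^2$. The full posterior is obtained by reweighting by $\rho'(s_i\ip{x_i}{\beta})$. So \eqref{eq:G} gives
\begin{equation}\label{eq:cavity}
\begin{aligned}
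\bar\psi_i:=\E\bigl[s_i\rho'(-s_i\ip{x_i}{\bs})\mid X,y\bigr]&=-s_iG'(s_i\theta_i)+o_P(1),\\
\ip{x_i}{\bar b}&=\theta_i-ms_iG'(s_i\theta_i)+o_P(1).
\end{aligned}
\end{equation}
Likewise, $(s_i,\theta_i)$ converges in law to $(s,\theta)$, where $\theta\sim\cN(0,\kappa^2-m)$ and $\Pr[s\mid\theta]=e^{-G(s\theta)}$.

The empirical distribution of the pairs $(s_i,\theta_i)$ has the same limit. Indeed, removing a second sample $j$ changes $\theta_i$ by $O_P(d^{-1/2})$. With both samples removed, the pairs for $i$ and $j$ are conditionally i.i.d. Their conditional law depends only on the normalized Gram matrix of $\bs$ and the posterior mean, and this matrix converges to a constant.

The gradient of the log-posterior has mean zero, which gives $\lambda\bar b=X^\top\bar\psi$. Hence
\[
\nabla F(\bar b)=\sum_i\bigl(\bar\psi_i+s_i\phi'(s_i\ip{x_i}{\bar b})\bigr)x_i.
\]
The coefficients are bounded and exchangeable, and by \eqref{eq:cavity} they tend to $0$ in probability. So $\norm{\nabla F(\bar b)}=o_P(\sqrt d)$, and strong convexity gives $\norm{b-\bar b}=o_P(\sqrt d)$. Since $\phi'$ and $\phi''$ are Lipschitz, the empirical distributions of the $\psi_i$ and the $c_i$ converge, to
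\[
\psi_0=-sG'(s\theta),\qquad c_0=\frac{G''(s\theta)}{1-mG''(s\theta)}.
\]

\paragraph{Logistic regression: identifying $\tau$.} Differentiate the identity $e^{-G(\theta)}+e^{-G(-\theta)}=1$ once and then twice. This gives $\E[\psi_0\mid\theta]=0$ and $\E\psi_0^2=\E G''(s\theta)$. Next, divide $\lambda\norm{\bar b}^2=\sum_i\bar\psi_i\ip{x_i}{\bar b}$ by $d$ and pass to the limit. The summands are uniformly integrable, because $|\bar\psi_i|\le1$ and $\norm{X\bar b}^2\le Cn$ a.a.s. We obtain
\[
1-\lambda m=\frac1\delta\,\E[\psi_0(\theta+m\psi_0)]=\frac1\delta\,\E[mG''(s\theta)]=\frac1\delta\,\E\Bigl[\frac{c_0m}{1+c_0m}\Bigr].
\]
This is \eqref{eq:tau}, so $\tau=m$. The common value equals $m\E\psi_0^2/\delta>0$, so $m<\kappa^2$. Thus $\theta$ is nondegenerate, and $\operatorname{ess\,sup}|\psi_0|=1$. The problem is therefore regular with $L_\eps=1$, and $\tau^2L_\eps^2/2\eps=m^2/2\eps$.
\end{proof}

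\end{document}
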